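\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Xstar}{X^\star}
\newcommand{\fstar}{f^\star}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{Exact Entrance and Return Times of Subgradient Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a constant step size, the iterates of the subgradient method enter a near-optimal sublevel set, but they need not stay there. In this manuscript, we determine how long they can take to enter and how long they can then stay away. We first find the exact worst-case entrance time. The classical estimate is asymptotically tight only for levels up to twice the entrance threshold. We then show that, under Hausdorff confinement, the length of late excursions decays exponentially with the level. For objectives with weak sharp minima, we find the exact worst-case excursion length and the exact asymptotic objective error. Although the confinement radius is linear in the condition number, this error is only logarithmic in it.
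\end{abstract}

\section{Introduction}

The subgradient method is often run with a constant step size $\alpha$ on convex problems whose subgradients are bounded by a constant $G$. Its objective error then falls below any level $\delta>\alpha G^2/2$ infinitely often, but it may exceed that level in between. For $f(x)=|x|$, the cycle $0,\alpha,0,\alpha,\ldots$ exceeds every level $\delta<\alpha$ for one iteration at a time. In higher dimensions, such excursions can be both higher and longer.

Classical analyses bound the best objective value \cite{polyak,boyd}. Drori and Teboulle \cite{drori} proved a lower bound that matches the classical one when the step size is optimally tuned to the horizon. Dwork et al.\ \cite{dwork} expressed the classical bound as an entrance time of at most $\lceil d_0^2/(2\alpha\delta-\alpha^2G^2)\rceil$, where $d_0$ is the initial distance to the optimal set. They then confined all later iterates to a neighborhood of that set. For weak sharp minima \cite{burke} with modulus $\mu\leq G/2$, they found the exact radius $\alpha G^2/(2\mu)$, improving a result of Johnstone and Moulin \cite{johnstone}. This radius bounds the asymptotic objective error by $\alpha G^3/(2\mu)$.

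Other work concerns the last iterate. Shamir and Zhang \cite{shamir} bounded its error at the cost of a logarithmic factor, and Harvey et al.\ \cite{harvey} showed that such a factor is necessary. The work closest to ours in method is that of Zamani and Glineur \cite{zamani}, who found the exact last-iterate error for every constant step size. Their result, combined with the radius of \cite{dwork}, already implies an upper bound of order $\alpha G^2\log(G/\mu)$ on the asymptotic error. Beretta et al.\ \cite{beretta} determined the effect of the dimension up to constants, and Zhu et al.\ \cite{zhu} studied sharp constants for other output rules with optimized step sizes.

To our knowledge, these studies do not determine how long a trajectory can remain outside a given sublevel set, either before or after its first entrance. We answer both questions. Let $t=\delta/(\alpha G^2)$. For $1/2<t\leq1$ and $d_0>\delta/G$, the worst-case entrance time is exactly
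\[
 \left\lceil\frac{d_0^2-\delta^2/G^2}{2\alpha\delta-\alpha^2G^2}\right\rceil .
\]
For $t>1$, it is given exactly by a scalar recursion, and it lies within $t+1$ iterations of
\[
 \frac{d_0^2}{\alpha^2G^2\,\omega},\qquad\text{where}\quad \omega+\log\omega=4t-3 .
\]
Now suppose that the objective has a weak sharp minimum with $\mu\leq G/2$ and that the trajectory has reached a minimizer. We again find the exact length of the longest possible excursion. For $t\geq3/4$, it lies within three iterations of
\[
 \frac{G^2}{2\mu^2}\,e^{3-4t},
\]
and excursions of the maximal length can recur forever. Excursions of length one give the exact worst-case value of $\limsup_k f(x_k)-\fstar$, which is $\alpha G^2\bigl(\frac12\log(G/\mu)+O(1)\bigr)$.

\section{Background}

Let $C\subseteq\R^n$ be closed and convex, and let $f:\R^n\to\R$ be convex. We assume that $f$ attains its minimum $\fstar$ over $C$ on a nonempty set $\Xstar$. A trajectory is a sequence with $x_0\in C$ and
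\[
 x_{k+1}=\proj_C(x_k-\alpha g_k),\qquad g_k\in\partial f(x_k),\qquad \norm{g_k}\leq G.
\]
All norms are Euclidean. Worst cases are taken over all dimensions, problems, and subgradient selections.

Replacing $f$ by $x\mapsto(f(\alpha Gx)-\fstar)/(\alpha G^2)$ and $C$ by $C/(\alpha G)$, we assume from now on that
\[
 \alpha=G=1,\qquad \fstar=0.
\]
Thus, distances are measured in units of $\alpha G$, objective errors in units of $\alpha G^2$, and sharpness moduli in units of $G$. Write $f_k=f(x_k)$ and $d_k=\dist(x_k,\Xstar)$. The standard comparison inequality \cite[Lemma 1]{dwork} reads
\begin{equation}
 \norm{x_{k+1}-y}^2\leq\norm{x_k-y}^2-2\bigl(f_k-f(y)\bigr)+1\qquad(y\in C).
 \label{eq:standard}
\end{equation}

Let $S_\delta=\{x\in C:f(x)\leq\delta\}$ and $H_\delta=\sup_{x\in S_\delta}\dist(x,\Xstar)$. The \emph{entrance time} is the first $k$ with $x_k\in S_\delta$. An \emph{excursion of length $L$} consists of $L$ consecutive iterates outside $S_\delta$. One begins at iteration $k$ exactly when
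\[
 B_{k,L}=\min\{f_k,\ldots,f_{k+L-1}\}
\]
exceeds $\delta$. We use two results of Dwork et al.\ \cite[Theorems 5 and 11]{dwork}.
\begin{itemize}
\item[(A)] For every $\delta_0>1/2$, we have $d_k^2\leq H_{\delta_0}^2+1$ for all sufficiently large $k$.
\item[(B)] Suppose $f$ has a weak sharp minimum with modulus $\mu$, meaning that $f(x)\geq\mu\dist(x,\Xstar)$ on $C$. Let $R=\max\{1,1/(2\mu)\}$. Then $\limsup_kd_k\leq R$. If $d_0\leq R$, then $d_k\leq R$ for every $k$.
\end{itemize}

For $\lambda>0$, define the Moreau envelope $M_\lambda$ and the map $T$ by
\[
 M_\lambda(x)=\inf_{y\in C}\left\{f(y)+\frac{\norm{x-y}^2}{2\lambda}\right\},
 \qquad
 T(\lambda)=\frac{(\lambda+1)^2}{\lambda}=\lambda+2+\frac1\lambda .
\]
Since $f_k-f(y)\leq\norm{x_k-y}\leq\lambda/2+\norm{x_k-y}^2/(2\lambda)$, we have
\begin{equation}
 f_k-\frac\lambda2\leq M_\lambda(x_k)\leq\frac{d_k^2}{2\lambda}.
 \label{eq:sandwich}
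\end{equation}
The envelope was used as a potential for subgradient methods in \cite{davis}. The next lemma is a one-step form of the argument of Zamani and Glineur \cite{zamani}, who compare the iterates with a moving reference point. The map $T$ is their recursion $s\mapsto s+1/s$ in the variable $\lambda=s^2$.

\begin{lemma}[Envelope comparison inequality]
\label{lem:step}
For $\lambda>0$, $0\leq\gamma\leq1$, and $\lambda'=(\lambda+1)^2/(\lambda+\gamma)$,
\[
 \lambda M_\lambda(x_{k+1})+\gamma f_k\leq(\lambda+\gamma)M_{\lambda'}(x_k)+\frac12 .
\]
In particular,
\begin{equation}
 M_\lambda(x_{k+1})\leq M_{T(\lambda)}(x_k)+\frac1{2\lambda}.
 \label{eq:free}
\end{equation}
\end{lemma}

\begin{proof}
Let $y\in C$, $\theta=(\lambda+\gamma)/(\lambda+1)$, and $v=\theta y+(1-\theta)x_k$. By \eqref{eq:standard} and convexity,
\begin{align*}
 \lambda M_\lambda(x_{k+1})
 &\leq\lambda f(v)+\tfrac12\norm{x_{k+1}-v}^2
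 \leq(\lambda+1)f(v)-f_k+\tfrac12\theta^2\norm{x_k-y}^2+\tfrac12\\
 &\leq(\lambda+\gamma)\left(f(y)+\frac{\norm{x_k-y}^2}{2\lambda'}\right)-\gamma f_k+\tfrac12 .
\end{align*}
Take the infimum over $y$. Setting $\gamma=0$ gives \eqref{eq:free}.
\end{proof}

\section{The exact entrance time}

The entrance time exceeds $N$ exactly when $B_{0,N+1}>\delta$. In this section, we therefore determine the worst-case best objective value for every horizon and every step size.

\subsection{A bound on the best objective value}

Let $b_0(\lambda)=\lambda/2$. For $N\geq1$, define the continuous function $b_N$ on $(N,\infty)$ by
\begin{equation}
 b_N(\lambda)=
 \begin{cases}
 \dfrac{(\lambda-N)^2+N}{2\lambda}, & N<\lambda\leq N+1,\\[8pt]
 \dfrac{\lambda}{2(N+1)}, & N+1\leq\lambda\leq T(N),\\[8pt]
 b_{N-1}(\ell)+\dfrac1{2\ell}, & \lambda=T(\ell)\text{ with }\ell\geq N.
 \end{cases}
 \label{eq:b}
\end{equation}

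\begin{theorem}[Best-value bound]
\label{thm:best}
For $k,N\geq0$ and $\lambda>N$,
\begin{equation}
 B_{k,N+1}\leq M_\lambda(x_k)+b_N(\lambda).
 \label{eq:window}
\end{equation}
Consequently, if $d_0\leq r$, then
\[
 \min_{0\leq k\leq N}f_k\leq W_N(r):=\inf_{\lambda>N}\left\{\frac{r^2}{2\lambda}+b_N(\lambda)\right\}.
\]
\end{theorem}

\begin{proof}
We may take $k=0$. The case $N=0$ is \eqref{eq:sandwich}. Let $N\geq1$ and $B=B_{0,N+1}$.

First, let $\lambda=N+s$ with $0<s\leq1$. By \eqref{eq:sandwich}, $sB\leq sM_s(x_N)+s^2/2$. Applying Lemma~\ref{lem:step} $N$ times with $\gamma=1$ gives $\lambda B\leq\lambda M_\lambda(x_0)+(s^2+N)/2$.

Next, let $\lambda=(N+1)^2/(N+\gamma)$ with $0\leq\gamma\leq1$. The cases already proved give $B\leq M_N(x_1)+1/2$. By Lemma~\ref{lem:step},
\[
 (N+\gamma)B\leq NM_N(x_1)+\gamma f_0+\frac N2\leq(N+\gamma)M_\lambda(x_0)+\frac{N+1}2 .
\]
This is \eqref{eq:window} on the second branch of \eqref{eq:b}. The third branch follows from \eqref{eq:free} by induction on $N$. The last claim follows from \eqref{eq:sandwich}.
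\end{proof}

\subsection{Examples that attain the bound}

As in earlier lower bounds \cite{harvey,zamani}, our examples use a new coordinate at every iteration. We build them from two pieces, which will be used again in Section~\ref{sec:sharp}.

\begin{definition}[Chain]
A \emph{chain} is a sequence of pairs of vectors $(w_k,h_k)_{k=0}^N$ such that $\norm{h_k}\leq1$, $w_{k+1}=w_k-h_k$ for $k<N$, and the \emph{values} $u_k=\ip{h_k}{w_k}$ satisfy
\[
 u_k\geq0,\qquad \ip{h_l}{w_k}\leq u_k\qquad\text{for all }k,l.
\]
It is \emph{extendable} if $\norm{w_0}\leq1$ and $\ip{w_0}{w_k}\geq-\max\{u_k-\frac12,0\}$ for all $k$.
\end{definition}

A chain is the beginning of an unconstrained trajectory for $f(x)=\max\{0,\ip{h_0}{x},\ldots,\ip{h_N}{x}\}$. This function is $1$-Lipschitz, is minimized at the origin, and satisfies $f(w_k)=u_k$.

\begin{lemma}[Chains with affine values]
\label{lem:affine}
Let $N\geq0$, $1/2\leq s\leq1$, and $\nu\geq0$. Set
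\[
 u_k=s-\nu(N-k),\qquad a_k=s^2+(N-k)\bigl(2s-1-\nu(N-k+1)\bigr).
\]
If $a_0\geq s^2$, there is a chain in $\R^{N+1}$ with values $u_k$, with $\norm{w_k}^2=a_k$, and with $h_N=w_N/s$. It is extendable if $3/4\leq a_0\leq1$. Every $w_k$ has nonnegative entries if $s^2\geq1/2$.
\end{lemma}

\begin{proof}
For $N=0$, take $w_0=s$ and $h_0=1$. For $N\geq1$, the hypothesis says that $\nu(N+1)\leq2s-1$. Hence $a_k\geq s^2$, $1-s\leq u_k\leq s$, and $u_k>0$. Also, $a_{k+1}=a_k-2u_k+1$. Let $\beta_k=u_k/a_k$, so that $0<\beta_k\leq1/s\leq2$. With coordinate vectors $e_k$, set
\[
 w_0=\sqrt{a_0}\,e_0,\qquad h_k=\beta_kw_k-\sqrt{1-u_k^2/a_k}\;e_{k+1},\qquad w_{k+1}=w_k-h_k .
\]
The square root in $h_N$ vanishes. By induction, $\norm{w_k}^2=a_k$, $\norm{h_k}=1$, and $\ip{h_k}{w_k}=u_k$. Let $P_{k,l}=\prod_{i=k}^{l-1}(1-\beta_i)$. For $k<l$,
\[
 \ip{h_k}{w_l}=(u_k-1)P_{k+1,l},\qquad \ip{h_l}{w_k}=\beta_lP_{k,l}\,a_k .
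\]
The first expression is positive only if some factor $1-\beta_i$ is negative. It is then at most $s(1/s-1)\leq u_l$.

The second expression is at most $\beta_ka_k=u_k$ provided that $|1/\beta_i-1|\leq1/\beta_{i+1}$ for all $i<N$. On one side, $1-1/\beta_i\leq1-s\leq s\leq1/\beta_{i+1}$. On the other, direct expansion gives
\[
 u_iu_{i+1}\left(\frac1{\beta_{i+1}}-\frac1{\beta_i}+1\right)=(1-u_i)u_{i+1}-\nu a_{i+1}=(1+\nu)s(1-s)\geq0 .
\]
Thus, the sequence is a chain.

If $\beta_i\leq1$ for all $i<N$, then every $w_k$ has nonnegative entries, and both remaining claims follow. Otherwise, let $i<N$ be the first index with $\beta_i>1$. Then $u_i>a_i\geq s^2+2u_i-1$, so
\[
 s^2\leq a_i<u_i<1-s^2\leq\tfrac34 .
\]
In particular, $s^2<1/2$. Suppose $3/4\leq a_0\leq1$, so that $i\geq1$. The numbers $a_{i-1}-u_{i-1}\geq0$ and $u_i-a_i>0$ have sum $u_{i-1}+u_i-1\leq2u_i-1$. Hence $u_i>1/2$ and, for $k>i$,
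\[
 |\ip{w_0}{w_k}|=a_0|P_{0,k}|\leq\frac{(a_{i-1}-u_{i-1})(u_i-a_i)}{a_{i-1}a_i}\leq\frac{(u_i-\frac12)^2}{s^4}\leq u_k-\frac12 .
\]
The last step uses $s^4-(s-\frac12)=(s^2-\frac12)^2+(s-\frac12)^2\geq0$. For $k\leq i$, we have $\ip{w_0}{w_k}\geq0$. Therefore, the chain is extendable.
\end{proof}

\begin{lemma}[Adding an initial step]
\label{lem:add}
Let $(w_k,h_k)_{k=0}^N$ be an extendable chain with values $u_k$, and set $u_{-1}=0$. For $\lambda\geq N+1$ and $0\leq\sigma\leq1$, there is a chain $(x_k,g_k)_{k=0}^{N+1}$ with $\norm{x_0}^2=\sigma\lambda^2$ and values
\[
 \sigma(\lambda-k)+(1-\sigma)u_{k-1}.
\]
It is extendable if $\sigma\lambda^2\leq1$.
\end{lemma}

\begin{proof}
Set $w_{-1}=0$ and $h_{-1}=-w_0$. By extendability, $(w_k,h_k)_{k=-1}^N$ is a chain. Define
\[
 x_k=\bigl(\sqrt\sigma\,(\lambda-k),\ \sqrt{1-\sigma}\,w_{k-1}\bigr),\qquad
 g_k=\bigl(\sqrt\sigma,\ \sqrt{1-\sigma}\,h_{k-1}\bigr).
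\]
Then $\ip{g_l}{x_k}=\sigma(\lambda-k)+(1-\sigma)\ip{h_{l-1}}{w_{k-1}}$ and $\ip{x_0}{x_k}\geq0$, which proves both claims.
\end{proof}

\begin{theorem}[Exactness of the best-value bound]
\label{thm:bestexact}
For every $N\geq0$ and $r\geq1/2$, some unconstrained trajectory in $\R^{N+1}$ has $d_0\leq r$ and $\min_{k\leq N}f_k=W_N(r)$. If $r^2=s^2+N(2s-1)$ with $1/2\leq s\leq1$, then $W_N(r)=s$.
\end{theorem}

\begin{proof}
For $N=0$, use $f(x)=|x|$. Let $N\geq1$. If $r^2\leq N+1$, write $r^2=s^2+N(2s-1)$ with $1/2\leq s\leq1$. The choice $\lambda=N+s$ gives $W_N(r)\leq s$, and Lemma~\ref{lem:affine} with $\nu=0$ attains $s$.

For larger $r$, we prove the following claim by induction on $N$. \emph{Let $\lambda\geq N+1$, and let $\sigma$ lie between the one-sided derivatives of $2b_N$ at $\lambda$. Then $1/(N+1)\leq\sigma\leq1$, and some extendable chain has values $u_0,\ldots,u_{N-1}$ satisfying}
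\begin{equation}
 \sigma(\lambda-k)+(1-\sigma)u_{k-1}\geq\frac{\sigma\lambda}2+b_N(\lambda)\qquad(0\leq k\leq N,\ u_{-1}=0).
 \label{eq:claim}
\end{equation}
On the third branch of \eqref{eq:b}, for $N\geq2$, the chain rule relates a one-sided derivative $\sigma$ of $2b_N$ at $T(\ell)$ to the corresponding derivative $\sigma'$ of $2b_{N-1}$ at $\ell$:
\begin{equation}
 1-\sigma'=(1-\sigma)(1-\ell^{-2}).
 \label{eq:chainrule}
\end{equation}

Suppose first that $\lambda<T(N)$, or that $\lambda=T(N)$ and $N\geq2$. Then both one-sided derivatives equal $1/(N+1)$. Lemma~\ref{lem:affine}, with $N$ points, $s=1$, and $\nu=1/N$, gives an extendable chain with $u_{k-1}=k/N$. Both sides of \eqref{eq:claim} equal $\sigma\lambda$.

Suppose next that $N=1$ and $\lambda\geq4$. Here $b_1(\lambda)=\lambda/2-1$, so either $\sigma=1$, or $\lambda=4$ and $1/2\leq\sigma\leq1$. Take $w_0=h_0=1$. Then \eqref{eq:claim} is an equality for $k=1$, and its left side is larger by $2\sigma-1\geq0$ for $k=0$.

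Finally, suppose $N\geq2$ and $\lambda=T(\ell)$ with $\ell>N$. Define $\sigma'$ by \eqref{eq:chainrule}. The induction hypothesis gives $1/N\leq\sigma'\leq1$, and hence $1/(N+1)\leq\sigma\leq1$. It also supplies a chain with values $u_k'$. Apply Lemma~\ref{lem:add} to it with parameters $(\ell,\ell^{-2})$. The resulting extendable chain has values $u_k$ satisfying, for $0\leq k<N$,
\begin{align*}
 \sigma(\lambda-k-1)+(1-\sigma)u_k
 &=\sigma(1+1/\ell)+\sigma'(\ell-k)+(1-\sigma')u'_{k-1}\\
 &\geq\sigma(1+1/\ell)+\frac{\sigma'\ell}2+b_{N-1}(\ell)=\frac{\sigma\lambda}2+b_N(\lambda).
\end{align*}
This proves \eqref{eq:claim} for $k\geq1$. Its left side at $k=0$ exceeds that at $k=1$ by $\sigma-(1-\sigma)/\ell\geq0$. The claim follows.

Now let $r^2>N+1$. The function $r^2/(2\lambda)+b_N(\lambda)$ decreases on $(N,N+1]$ and, by the derivative bound, tends to infinity. It therefore has a minimizer $\lambda\geq N+1$. At this point, $\sigma=r^2/\lambda^2$ lies between the one-sided derivatives of $2b_N$. Apply Lemma~\ref{lem:add} with parameters $(\lambda,\sigma)$ to the chain from the claim. The result has $\norm{x_0}=r$, and all its values are at least $W_N(r)$.
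\end{proof}

\subsection{The entrance time in closed form}

\begin{corollary}[Worst-case entrance time]
\label{cor:entrance}
Let $r>\delta>1/2$. The largest entrance time among trajectories with $d_0\leq r$ is $\tau^\star=\min\{N:W_N(r)\leq\delta\}$. If $\delta\leq1$, then
\[
 \tau^\star=\left\lceil\frac{r^2-\delta^2}{2\delta-1}\right\rceil .
\]
If $\delta\geq1$, and $\omega\geq1$ solves $\omega+\log\omega=4\delta-3$, then
\[
 \frac{r^2}\omega-\delta-1\leq\tau^\star<\frac{r^2}\omega .
\]
\end{corollary}

\begin{proof}
The infimum defining $W_N$ is attained, so $W_N$ is strictly increasing on $[1/2,\infty)$. The first two claims thus follow from Theorems~\ref{thm:best} and \ref{thm:bestexact}.

For $0<\lambda<2q$, let $\psi_q(\lambda)=\frac12+\frac14\log\frac{\lambda}{2q-\lambda}$. Substituting $v=\lambda/(2q-\lambda)$ shows that
\begin{equation}
 \min_{0<\lambda<2q}\left\{\frac{r^2}{2\lambda}+\psi_q(\lambda)\right\}=\frac{y+\log y+3}4,\qquad y=\frac{r^2}q,
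 \label{eq:calculus}
\end{equation}
with the minimum at $v=y$.

We show that $b_N\leq\psi_{N+1}$ on $[N+1,2N+2)$. Where $b_N(\lambda)=\lambda/(2N+2)$, this is the inequality $2x\leq\log\frac{1+x}{1-x}$ for $x=\lambda/(N+1)-1$. On the third branch, it follows by induction, since $N\leq\ell<2N$ and
\[
 4\bigl(\psi_{N+1}(T(\ell))-\psi_N(\ell)\bigr)=2\log\Bigl(1+\frac1\ell\Bigr)-\log\Bigl(1-\frac1{\ell(2N-\ell)}\Bigr)\geq\Bigl(\frac2\ell-\frac1{\ell^2}\Bigr)+\frac1{\ell^2}.
\]
By \eqref{eq:calculus}, therefore,
\begin{equation}
 W_N(r)\leq\frac{y+\log y+3}4\qquad\text{whenever }y=\frac{r^2}{N+1}\geq1 .
 \label{eq:closed}
\end{equation}
Hence $W_N(r)\leq\delta$ whenever $r^2\leq\omega(N+1)$. This proves the upper bound on $\tau^\star$.

For the lower bound, let $N=\tau^\star$. We may assume $r^2>N+1$, so that $W_N(r)$ is attained at some $\lambda\geq N+1$. Unrolling \eqref{eq:b} gives $\lambda=T^j(\ell)$, where $K=N+1-j$ satisfies $1\leq K\leq\ell$ and $(K-1)\ell\leq K^2$. With $\Sigma=\sum_{i<j}1/T^i(\ell)$,
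\[
 2b_N(\lambda)=\frac\ell K+\Sigma,\qquad \lambda=\ell+2j+\Sigma,\qquad \Sigma\geq\frac12\log\frac\lambda\ell .
\]
It follows that $b_N(\lambda)\geq\frac12+\frac14\log(\lambda/K)$ and $\lambda-2b_N(\lambda)\leq2N+2-K$. Since $b_N(\lambda)\leq\delta$, these inequalities give $b_N(\lambda)\geq\psi_q(\lambda)$ for $q=N+1+\delta$. By \eqref{eq:calculus} and $W_N(r)\leq\delta$, we conclude that $r^2/q\leq\omega$.
\end{proof}

The classical counterpart of \eqref{eq:closed} is $(y+1)/2$. As $r\to\infty$, the classical entrance estimate is therefore tight for $\delta\leq1$. For $\delta>1$, it is too large by the factor $\omega/(2\delta-1)>1$, which tends to two as $\delta\to\infty$.

\section{Return times under Hausdorff confinement}

Once a trajectory is confined to radius $R$, restarting the entrance estimate bounds its excursions by a quantity of order $R^2/\delta$ for large $\delta$. This ignores the fact that the trajectory must first climb to the level $\delta$. Accounting for the climb gives a bound that is exponentially small in $\delta$.

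Given $R\geq1$, we distinguish three cases for $\lambda\geq1$:
\[
 \text{I: }\ 2R^2\leq\lambda+1,\qquad
 \text{II: }\ \lambda+1<2R^2\leq T(\lambda),\qquad
 \text{III: }\ T(\lambda)<2R^2 .
\]
Finitely many applications of $T$ lead out of Case~III. The inductions below are on this number of applications. Define
\[
 \phi(\lambda)=\frac14+\frac14\log\frac{2R^2}\lambda,\qquad\text{so that}\qquad \phi(\lambda)-\phi(T(\lambda))=\frac12\log\Bigl(1+\frac1\lambda\Bigr).
\]

\begin{theorem}[Return-time bound]
\label{thm:return}
Suppose $\limsup_kd_k\leq R$, where $R\geq1$. For every integer $1\leq L\leq2R^2$,
\begin{equation}
 \limsup_{k\to\infty}B_{k,L}\leq\frac34+\frac14\log\frac{2R^2}L+\frac1{4L}.
 \label{eq:return}
\end{equation}
For $\delta\geq3/4$, every sufficiently late excursion has length less than $2R^2e^{3-4\delta}+1$. If $x_0\in\Xstar$ and $d_k\leq R$ for all $k$, these bounds hold for every $B_{k,L}$ and every excursion.
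\end{theorem}

\begin{proof}
Let $\overline M(\lambda)=\limsup_kM_\lambda(x_k)$. For the last claim, use $\sup_k$ instead, noting that $M_\lambda(x_0)=0$. In either case, \eqref{eq:sandwich} and \eqref{eq:free} give
\begin{equation}
 \overline M(\lambda)\leq\frac{R^2}{2\lambda},\qquad \overline M(\lambda)\leq\overline M(T(\lambda))+\frac1{2\lambda}.
 \label{eq:Mbar}
\end{equation}
We show that $\overline M(\lambda)-\phi(\lambda)\leq1/(4\lambda)$ for $1\leq\lambda\leq2R^2$. In Case~I, this holds because $\overline M(\lambda)\leq(\lambda+1)/(4\lambda)$ and $\phi(\lambda)\geq1/4$. In Case~II, let $v=2R^2/T(\lambda)\in[\lambda/(\lambda+1),1]$. Since $v-1-\log v$ decreases on this interval and $\log(1+1/\lambda)\geq1/(\lambda+1)$,
\[
 \overline M(\lambda)-\phi(\lambda)\leq\frac1{2\lambda}-\frac12\log\Bigl(1+\frac1\lambda\Bigr)+\frac{v-1-\log v}4\leq\frac1{2\lambda(\lambda+1)}\leq\frac1{4\lambda}.
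\]
In Case~III, induction and $\log(1+1/\lambda)\geq2/(2\lambda+1)$ give
\[
 \overline M(\lambda)-\phi(\lambda)\leq\frac1{2\lambda(2\lambda+1)}+\frac{\lambda}{4(\lambda+1)^2}\leq\frac1{4\lambda}.
\]
By \eqref{eq:window}, $B_{k,L}\leq M_L(x_k)+1/2$, which proves \eqref{eq:return}.

Now let $L=\lceil2R^2e^{3-4\delta}\rceil+1$. Then $2R^2e^{3-4\delta}\leq L-1<Le^{-1/L}$. If $L\leq2R^2$, the right side of \eqref{eq:return} is therefore less than $\delta$. If $L>2R^2$, then $\overline M(L)+1/2<3/4\leq\delta$ by \eqref{eq:Mbar}. In both cases, the claimed bound on excursions follows.
\end{proof}

No growth condition is needed. By (A), any $\delta_0>1/2$ with $H_{\delta_0}<\infty$ permits $R^2=H_{\delta_0}^2+1$. Taking $L=1$ gives
\[
 \limsup_{k\to\infty}f_k\leq1+\frac14\log\bigl(2H_{\delta_0}^2+2\bigr).
\]

\section{Exact return times for weak sharp minima}
\label{sec:sharp}

In this section, $0<\mu\leq1/2$, and $R=1/(2\mu)\geq1$ is the radius in (B). For $\lambda\geq1$, define
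\[
 m(\lambda)=
 \begin{cases}
 \dfrac{R^2}{2\lambda} & \text{in Case I},\\[8pt]
 \dfrac12+\dfrac1{2\lambda}-\dfrac{T(\lambda)}{8R^2} & \text{in Case II},\\[8pt]
 m(T(\lambda))+\dfrac1{2\lambda} & \text{in Case III}.
 \end{cases}
\]
For an integer $L\geq1$, let
\[
 E_L(R)=\min\bigl\{m(\lambda)+b_{L-1}(\lambda):\ \max\{1,L-\tfrac12\}\leq\lambda\leq L\bigr\}.
\]
In particular, $E_1(R)=m(1)+1/2$. The branches of $m$ agree on their common boundaries, so $m$ is continuous in $(\lambda,R)$, and $E_L$ is continuous.

\begin{theorem}[Sharp-minimum bound]
\label{thm:sharp}
If $f$ has a weak sharp minimum with modulus $\mu$, then $\limsup_kB_{k,L}\leq E_L(R)$ for every $L\geq1$. If $x_0\in\Xstar$, then $B_{k,L}\leq E_L(R)$ for every $k$.
\end{theorem}

\begin{proof}
Define $\overline M$ as in the preceding proof. By \eqref{eq:window}, it suffices to show that $\overline M\leq m$. By (B), the inequalities \eqref{eq:Mbar} hold. They settle Case~I and the induction step in Case~III.

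In Case~II, choose $\gamma\in[0,1]$ with $(\lambda+1)^2/(\lambda+\gamma)=2R^2$. Lemma~\ref{lem:step}, \eqref{eq:sandwich}, and $f_k\geq d_k/(2R)$ give
\[
 \lambda M_\lambda(x_{k+1})\leq\frac12+\frac{\lambda+\gamma}4\Bigl(\frac{d_k}R\Bigr)^2-\frac\gamma2\,\frac{d_k}R .
\]
The right side is convex in $d_k$. It equals $1/2$ at $d_k=0$ and $\frac12+\frac{\lambda-\gamma}4=\lambda m(\lambda)\geq\frac12$ at $d_k=R$. Hence (B) gives $\overline M(\lambda)\leq m(\lambda)$.
\end{proof}

\subsection{Examples that approach the bound}

Our examples have three stages. The trajectory drifts from the minimizer out to a distance close to $R$, climbs, and then holds a constant objective value for $L$ iterations. The climb is described by the functions
\begin{align*}
 \sigma(\lambda)&=\min\{\mu,(R-\mu)/\lambda\}^2, & \rho(\lambda)&=1-\mu^2+\sigma(\lambda)\lambda^2 &&\text{in Cases I and II},\\
 \sigma(\lambda)&=\rho(T(\lambda))/T(\lambda)^2, & \rho(\lambda)&=1-\sigma(\lambda)+\sigma(\lambda)\lambda^2 &&\text{in Case III},
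\end{align*}
together with
\[
 \chi(\lambda)=\frac{\rho(\lambda)-\sigma(\lambda)\lambda^2}{1-\sigma(\lambda)},\qquad z(\lambda)=m(\lambda)-\frac{\rho(\lambda)}{2\lambda}.
\]
Since $(R-\mu)/\mu=2R^2-1$, we have $\rho=R^2$ in Case~I and $\sigma=\mu^2$ in Case~II. The definitions agree when $T(\lambda)=2R^2$, so $\rho$ is continuous. Moreover,
\begin{equation}
 0<\sigma\leq\tfrac14,\qquad \tfrac34\leq\chi\leq1,\qquad 1\leq\rho(\lambda)\leq\frac{\lambda+1}2,\qquad \rho(\lambda)\geq\frac\lambda2\ \text{ if }\lambda\leq2R^2 .
 \label{eq:facts}
\end{equation}
These are immediate in Case~I. In the other cases, they follow from $\rho=1+\sigma(\lambda^2-1)$ and
\[
 \frac1{2T(\lambda)}\leq\sigma(\lambda)\leq\frac1{2(\lambda+1)}.
\]
This last pair of inequalities holds by definition in Case~II. In Case~III, it follows inductively from \eqref{eq:facts} at $\Lambda=T(\lambda)$, because $(\Lambda+1)/\Lambda^2\leq1/(\Lambda-1)\leq1/(\lambda+1)$. Finally, substitution gives, in Cases I, II, and III respectively,
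\begin{equation}
 z(\lambda)=0,\qquad z(\lambda)=\tfrac12-\mu^2(\lambda+1),\qquad z(\lambda)=z(T(\lambda))+\sigma(\lambda)(1+1/\lambda).
 \label{eq:z}
\end{equation}
Thus $z\geq0$.

\begin{lemma}[The climb]
\label{lem:climb}
Let $\lambda\geq\max\{1,N\}$, and let $(w_k,h_k)_{k=0}^N$ be an extendable chain with values $u_k$ and $\norm{w_0}^2=\chi(\lambda)$. Suppose that
\[
 V_k:=z(\lambda)+\sigma(\lambda)(\lambda-k)+(1-\sigma(\lambda))u_k\geq\tfrac12\qquad(0\leq k\leq N).
\]
Then there is a chain $(x_k,g_k)$ with $x_0=(R,0,\ldots,0)$ whose values are all at least $1/2$ and end with $V_0,\ldots,V_N$. The first coordinate of every $x_k$ is nonnegative, and that of every $g_k$ lies in $(0,\mu]$.
\end{lemma}

\begin{proof}
Write $\sigma=\sigma(\lambda)$ and $c=\sqrt{1-\sigma}$. In Cases I and II, set
\[
 x_0=(R,0),\quad g_0=(\mu,-cw_0),\quad x_{k+1}=(R-\mu-k\sqrt\sigma,\ cw_k),\quad g_{k+1}=(\sqrt\sigma,\ ch_k).
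\]
The first coordinates are as claimed, $\norm{g_0}=1$, and $\ip{g_0}{x_0}=1/2$. By \eqref{eq:z}, $z(\lambda)=\sqrt\sigma(R-\mu)-\sigma\lambda$, so $\ip{g_{k+1}}{x_{k+1}}=V_k$. The chain inequalities between positive indices are inherited. Also, $\ip{g_{k+1}}{x_0}\leq1/2$. Since $\frac12-\mu^2\leq c^2/2$, extendability gives
\[
 \ip{g_0}{x_{k+1}}\leq\tfrac12-\mu^2+c^2\max\{u_k-\tfrac12,0\}\leq\max\{\tfrac12,c^2u_k\}\leq V_k .
\]

In Case~III, let $\Lambda=T(\lambda)$ and apply Lemma~\ref{lem:add} with parameters $(\Lambda,\chi(\Lambda)/\Lambda^2)$. This gives an extendable chain whose initial point has squared norm $\chi(\Lambda)$. Because $(1-\sigma(\Lambda))(1-\chi(\Lambda)/\Lambda^2)=1-\sigma$, the numbers associated with this chain and $\Lambda$ are
\[
 V_k'=z(\Lambda)+\sigma\cdot(\Lambda-k)+(1-\sigma)u_{k-1}\qquad(0\leq k\leq N+1).
\]
By \eqref{eq:facts}, $V_0'=z(\Lambda)+\rho(\Lambda)/\Lambda\geq1/2$. By \eqref{eq:z}, $V'_{k+1}=V_k$. The induction hypothesis at $\Lambda$ completes the proof.
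\end{proof}

\begin{lemma}[A trajectory from the minimizer]
\label{lem:full}
For every $L\geq1$, there is an $s\in[1/2,1]$ such that $\lambda=s+L-1\geq1$ and
\begin{equation}
 s^2+(L-1)(2s-1)=\rho(\lambda).
 \label{eq:match}
\end{equation}
If $L\geq2$, every such $s$ satisfies $s^2\leq3/4$.

Fix such an $s$, and let $0<\zeta<1$. If $R=1$, we also allow $\zeta=1$. There is a $1$-Lipschitz convex function with $f(0)=0$ and $f(x)\geq\zeta\mu\norm{x}$, and an unconstrained trajectory from the origin, with $L$ consecutive objective values equal to
\[
 \zeta^2\bigl(z(\lambda)+s\bigr)=\zeta^2\bigl(m(\lambda)+b_{L-1}(\lambda)\bigr).
\]
If $\lambda\leq2R^2$, the iterates up to this point also begin a periodic trajectory on the nonnegative orthant.
\end{lemma}

\begin{proof}
For $L=1$, take $s=1$, since $\rho(1)=1$. For $L\geq2$, \eqref{eq:facts} shows that the left side of \eqref{eq:match} is smaller than the right at $s=1/2$ and larger at $s=1$. Hence a solution exists. The bound $\rho(\lambda)\leq(\lambda+1)/2$ reads
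\begin{equation}
 2s^2-s-1+(L-1)(4s-3)\leq0,
 \label{eq:sbound}
\end{equation}
which fails if $L\geq2$ and $s^2>3/4$.

\emph{The last $L$ iterates.} Apply Lemma~\ref{lem:affine} with $N=L-1$ and $\nu=\sigma/(1-\sigma)$, where $\sigma=\sigma(\lambda)$. By \eqref{eq:match}, $(1-\sigma)a_0=\rho(\lambda)-\sigma\lambda^2$. Thus $a_0=\chi(\lambda)\in[3/4,1]$ and $a_0\geq s^2$, so the chain exists and is extendable. Its values satisfy $\sigma\cdot(\lambda-k)+(1-\sigma)u_k=s$. Hence Lemma~\ref{lem:climb} applies with $V_k=z(\lambda)+s$. By \eqref{eq:match}, this equals $m(\lambda)+b_{L-1}(\lambda)$.

All values of the resulting chain are at least $1/2$. The norms of its points are therefore nonincreasing, and so at most $R$. Multiply all its points and subgradients by $\zeta$, call the result $(x_k,g_k)$, and set $\eta=\zeta\mu$. Then $\norm{x_0}=\zeta R$ and
\begin{equation}
 \ip{g_k}{x_k}\geq\zeta^2/2\geq\eta\norm{x_k}.
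 \label{eq:above}
\end{equation}

\emph{The outward drift.} In a separate space, let $y_0=0$ and $y_1=\min\{1,\zeta R\}e_1$. While $\norm{y_i}<\zeta R$, set
\[
 y_{i+1}=y_i-\eta\frac{y_i}{\norm{y_i}}+\sqrt{1-\eta^2}\,e_{i+1}.
\]
Such steps occur only if $\zeta<1$, and each increases the squared norm by at least $1-\zeta^2$. The process therefore stops at some $y_J$. By reducing the last coordinate of $y_J$, we arrange that $\norm{y_J}=\zeta R$. All $J$ coordinates of $y_J$ are positive. The vectors $q_i=y_i-y_{i+1}$ have norm at most one, and
\begin{equation}
 \ip{q_i}{y_i}=\eta\norm{y_i},\qquad \ip{q_i}{y}\leq\eta\norm{y}\quad\text{for all }y\geq0 .
 \label{eq:q}
\end{equation}
Identify the first axis of the chain with the direction of $y_J$, and take its other axes as new coordinates, so that $x_0=y_J$. Define
\[
 f(x)=\max\Bigl\{\eta\norm{x},\ \max_i\ip{q_i}{x},\ \max_k\ip{g_k}{x}\Bigr\}.
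\]
The component of $g_k$ along $y_J$ lies in $(0,\eta]$, so $\ip{g_k}{y_i}\leq\eta\norm{y_i}$. With \eqref{eq:q}, this shows that $q_i\in\partial f(y_i)$. The component of $x_k$ along $y_J$ is nonnegative, so \eqref{eq:above} and \eqref{eq:q} show that $f(x_k)=\ip{g_k}{x_k}$ and $g_k\in\partial f(x_k)$. Thus $y_0,\ldots,y_J=x_0,x_1,\ldots$ is the required trajectory.

\emph{The return.} Suppose $\lambda\leq2R^2$. We first check that $s^2\geq1/2$. This is clear for $L=1$. If $s^2<1/2$, then \eqref{eq:match} gives $\rho(\lambda)<1$ for $L=2$, and $\rho(\lambda)-\lambda/2\leq s^2+\frac72s-3<0$ for $L\geq3$. Both contradict \eqref{eq:facts}. By Lemma~\ref{lem:affine}, all the points constructed above thus lie in the nonnegative orthant, which we take as $C$.

Call the coordinates supplied by Lemma~\ref{lem: affine} \emph{inner}, and the others \emph{outer}. Let $p$ be the last subgradient of the chain. The formulas in Lemmas~\ref{lem:add} and \ref{lem:climb} show that $p\geq0$, that its outer coordinates are positive, and that $g_k\leq p$ on the outer coordinates for all $k\geq1$. Also, $g_0\leq\eta y_J/\norm{y_J}$ entrywise. Hence, on the face of $C$ where the inner coordinates vanish,
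\[
 f(x)=\max\{\eta\norm{x},\ip{p}{x}\}.
\]
Since $h_N=w_N/s$ with $s\leq1$, the projected step from the last point of the chain lands on this face. From then on, select whichever of $p$ and $\eta x/\norm{x}$ is active. No coordinate increases. A step of the first kind lowers every positive coordinate by a fixed amount or to zero. A step of the second kind lowers the norm by $\eta$ or to zero. The trajectory therefore reaches the origin in finitely many steps, and the whole sequence can be repeated.
\end{proof}

\begin{theorem}[Exactness of the sharp-minimum bound]
\label{thm:sharpexact}
Among problems with weak sharp modulus $\mu$ and trajectories that start at a minimizer, the supremum of $B_{k,L}$ is $E_L(R)$. If $L\leq2R^2$, the supremum of $\limsup_kB_{k,L}$ is also $E_L(R)$, and it is approached by periodic trajectories.
\end{theorem}

\begin{proof}
The upper bounds are Theorem~\ref{thm:sharp}. For $R=1$, apply Lemma~\ref{lem:full} with $\zeta=1$. For $R>1$, apply it with $\zeta R\geq1$ in place of $R$. The example then has modulus $\zeta/(2\zeta R)=\mu$ and $L$ consecutive values of at least $\zeta^2E_L(\zeta R)$. Let $\zeta\to1$.

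Suppose $L\leq2R^2$. Either $\lambda=L=1$, or $\lambda\leq L-1+\sqrt3/2$. In both cases, $\lambda\leq2(\zeta R)^2$ for $\zeta$ near one, so the examples can be taken periodic.
\end{proof}

\subsection{The return time in closed form}

\begin{corollary}[Worst-case return time and asymptotic error]
\label{cor:return}
Let $\delta>1/2$. Among problems with weak sharp modulus $\mu$ and trajectories that start at a minimizer, the longest excursion has length $L^\star=\max\{L:E_L(R)>\delta\}$, where $\max\varnothing=0$. If $\delta\leq3/4$, then
\[
 L^\star=\left\lceil\frac{R^2-\delta^2}{2\delta-1}\right\rceil .
\]
If $\delta\geq3/4$, then
\[
 2R^2e^{3-4\delta}-3<L^\star<2R^2e^{3-4\delta}+1,
\]
and excursions of length $L^\star$ can recur forever. Over all initial points, the supremum of $\limsup_kf_k$ is $E_1(R)$, and
\[
 \frac34+\frac14\log(2R^2)\leq E_1(R)\leq1+\frac14\log(2R^2).
\]
\end{corollary}

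\begin{proof}
The formula for $L^\star$ and the identification of $E_1(R)$ follow from Theorems~\ref{thm:sharp} and \ref{thm:sharpexact}. The upper bounds follow from (B), Corollary~\ref{cor:entrance}, and Theorem~\ref{thm:return}. The proof of Theorem~\ref{thm:return} also shows that $L^\star\leq2R^2$ when $\delta\geq3/4$, so the periodic examples apply.

For the lower bounds, we first show that $m\geq\phi$. In Case~I, this is $v\geq1+\log v$ for $v=2R^2/\lambda$. In Case~II, with $v=T(\lambda)/(2R^2)\in[1,1+1/\lambda]$,
\[
 m(\lambda)-\phi(\lambda)=\frac12\left(\frac1\lambda-\log\Bigl(1+\frac1\lambda\Bigr)\right)-\frac{v-1-\log v}4\geq0 .
\]
Case~III follows by induction from $1/\lambda\geq\log(1+1/\lambda)$. This proves the lower bound on $E_1(R)$.

For $\lambda=s+L-1$ with $1/2\leq s\leq1$, we have $b_{L-1}(\lambda)=\frac12-\frac{s(1-s)}{2\lambda}\geq\frac12-\frac1{4L}$. Therefore,
\[
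 E_L(R)\geq\frac34+\frac14\log\frac{2R^2}L-\frac1{4L}.
\]
Since $Le^{1/L}<L+2$, the right side exceeds $\delta$ whenever $1\leq L\leq2R^2e^{3-4\delta}-2$. This proves the lower bound for $\delta\geq3/4$.

Finally, let $\delta\leq3/4$ and $L=\lceil(R^2-\delta^2)/(2\delta-1)\rceil$. If $L=1$, use $E_1(R)>3/4$. Otherwise, write $R_s^2=s^2+(L-1)(2s-1)$. At $s=\delta$, we have $R_s<R$, and \eqref{eq:sbound} is strict. Choose $s>\delta$ close enough to preserve both properties. If $R_s<1$, increase $s$ until $R_s=1$. In either case, $2R_s^2\leq s+L$, so $\lambda=s+L-1$ falls in Case~I for the radius $R_s$ and solves \eqref{eq:match}. Apply Lemma~\ref{lem:full} with this radius and with $\zeta$ near one, taking $\zeta=1$ if $R_s=1$. It gives an example with modulus at least $\mu$ and $L$ consecutive values $\zeta^2s>\delta$.
\end{proof}

\section{Numerical values}

The values in this section are evaluations of the formulas above. Table~\ref{tab:error} compares the exact asymptotic error with the bound $f_k\leq d_k$ implied by the confinement radius. For $G/\mu=4$, the climb of Lemma~\ref{lem:climb} passes through the values $0.5$, $0.5875$, $0.7294$, and $1.4422$.

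\begin{table}[ht]
\centering
\caption{Worst-case value of $\limsup_kf(x_k)-\fstar$ for weak sharp minima, in units of $\alpha G^2$.}
\label{tab:error}
\begin{tabular}{rrrr}
\toprule
$G/\mu$ & Exact value $E_1(R)$ & $1+\frac14\log(2R^2)$ & Bound from the radius\\
\midrule
2 & 1.000 & 1.173 & 1\\
4 & 1.442 & 1.520 & 2\\
6 & 1.654 & 1.723 & 3\\
8 & 1.801 & 1.866 & 4\\
10 & 1.914 & 1.978 & 5\\
\bottomrule
\end{tabular}
\end{table}

For $G/\mu=100$ and $\delta=2\alpha G^2$, restarting the classical entrance estimate allows excursions of $834$ iterations. By Corollary~\ref{cor:return}, the true maximum lies between $31$ and $34$. The asymptotic error is at most $3.13\,\alpha G^2$, whereas the radius allows $50\,\alpha G^2$.

Dwork et al.\ \cite{dwork} report an entrance bound of $250$ iterations for $d_0^2=5$, $\alpha=0.2$, $G=1$, and $\delta=0.15$, and they observe entrance after $19$. Corollary~\ref{cor:entrance} shows that the worst case for these constants is $249$.

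\section{Discussion}

Entrance and return depend on the level in different ways. Before its first entrance, a trajectory may start with a large error, and the time it spends above a high level decreases only like $1/\delta$. After reaching a minimizer, it must produce any large error itself, and the longest excursion decreases like $\exp(-4\delta/(\alpha G^2))$. The classical estimate is asymptotically tight up to $\delta=\alpha G^2$ in the first setting and up to $\delta=\frac34\alpha G^2$ in the second.

The exact values are worst cases over all dimensions and all subgradient selections. Some growth of the dimension is unavoidable, since $\limsup_kf(x_k)-\fstar\leq(n+\frac12)\alpha G^2$ for $G$-Lipschitz objectives on $\R^n$ \cite[Theorem 3]{beretta}. Our examples for a single excursion are unconstrained, while the periodic ones use projection onto an orthant and require $L\leq2R^2$. For $\mu>G/2$, the upper bounds remain valid with $\mu$ replaced by $G/2$, but we do not claim that they are exact. The exact entrance and return times in a fixed dimension remain open.

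\end{document}
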